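# A short proof that commute times separate fast patches from slow patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor and Meyer explained the behavior of commute time embeddings of image patches by comparing two graphs: a band graph, and an Erdős–Rényi graph with the same expected number of edges. We give an elementary proof of their comparison, with better bounds and without their covariance hypothesis. The main step removes one vertex from the random graph and applies induction to the pieces that remain. It shows that the expected average resistance of $G(n,p)$, conditioned on being connected, is at most $8/(np)$ for every $n$ and $p$. The argument uses no eigenvalues, path lengths, or concentration inequalities.

## 1. Introduction

**Problem statement and motivation.** Many algorithms cut a signal into patches, link similar patches, and embed the resulting graph using commute times. Patches in which the signal changes rapidly tend to gather in a small region of this embedding. Taylor and Meyer [14, §5.3] account for this with two models: a *slow* graph, which is a path of thickness $L$, and a *fast* graph, which is random. Their main result bounds the average commute time from below on the first and from above on the second. When $L=c\ln N$ with $c>1$, the ratio of the two averages tends to zero.

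The difficulty lies in the fast graph. The argument in [14] assumes that a certain covariance is nonpositive, and it imports a mean-field formula for the average distance [4]. The rigorous alternatives known to us rely on random matrix estimates, or on a detailed study of how neighborhoods grow (see section 5.2).

**Outline of our approach and results.** We let one vertex send a unit of current to each of the others. By symmetry, the expected energy of this current determines the expected average resistance. If the sender is removed, the energy splits over the remaining components, and each component is again a random graph conditioned on being connected. This gives an induction, which closes with a short computation on the binomial distribution.

For $L=c\ln N$ we obtain the upper bound $(8+o(1))N$, where [14] has order $N(\ln N)^2/\ln\ln N$. The slow graph takes one application of the Cauchy–Schwarz inequality.

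**Organization.** Section 2 recalls the two textbook facts that we use, and section 3 motivates the induction. Section 4 states the result and derives the statements of [14]. Section 5 discusses earlier work. Appendix A treats connectedness, and appendix B contains the whole proof of the main bounds. Appendix C compares constants with those of [14] when $L\le3$.

## 2. Preliminaries and notation

Our graphs have vertices $1,\dots,n$, a loop at every vertex, and unit weights. If $M$ edges join distinct vertices, the *volume* is $V=n+2M$. From now on, "edge" excludes loops.

**Definition 2.1.** The *commute time* $\kappa(i,j)$ on a connected graph $G$ is the expected number of steps the random walk needs to go from $i$ to $j$ and back. Its average over the pairs $i<j$ is denoted by $\bar\kappa(G)$.

**Definition 2.2.** A *flow* assigns a real number $\theta_e$ to each edge, relative to a fixed orientation. Its *energy* is $\sum_e\theta_e^2$. For $G$ connected and $b\in\mathbb R^n$ with zero sum, $\mathcal E_G(b)$ is the least energy of a flow whose net outflow at each vertex $i$ is $b_i$.

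The solution of least norm of a linear system depends linearly on the right-hand side, so $\mathcal E_G$ is a quadratic form. Adding an edge cannot increase it. Thomson's principle and the commute time identity ([2], [11, Ch. 2]) state that the effective resistance $R_{ij}$ satisfies

$$R_{ij}=\mathcal E_G(\mathbf e_i-\mathbf e_j),\qquad \kappa(i,j)=V R_{ij}. \tag{2.1}$$

These are the only results that we take from the literature. We write $\bar R(G)$ for the average of $R_{ij}$ over $i<j$.

## 3. Warm up: removing one vertex

This section is motivation only. Suppose that a vertex $u$ has $d$ neighbors, and that the graph stays connected without $u$. To spread one unit of current evenly over the graph, $u$ can pass $1/d$ to each neighbor, at a cost of $1/d$. The neighbors then spread it through the rest of the graph.

The neighbors sit at random positions, so their currents are nearly orthogonal on average. Spreading from $d$ positions therefore costs about $1/d$ times as much as spreading from one. The expected cost $s_n$ should then satisfy

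$$s_n\lesssim\frac{1+s_{n-1}}{d},$$

which suggests that it has order $1/d$. In reality $d$ is random and may equal $1$, and removing $u$ may break the graph. We will handle both problems by charging each component a cost proportional to its size.

## 4. The graph models and their commute times

### 4.1. The graph models

Fix integers $L\ge1$ and $N\ge2L+1$. The two models are those of [14].

**Definition 4.1.** The *slow graph* $\mathcal S(N,L)$ joins $i$ and $j$ whenever $|i-j|\le L$. Its volume is

$$V_0=N(2L+1)-L(L+1).$$

**Definition 4.2.** The *fast graph* $\mathcal F(N,p)$ joins each pair of distinct vertices independently with probability

$$p=\frac{2L}{N-1}-\frac{L(L+1)}{N(N-1)}.$$

Its expected volume is $N+N(N-1)p=V_0$. We record that

$$q:=1-p=\frac{(N-L)(N-L-1)}{N(N-1)}\le\Big(1-\frac LN\Big)^2\le\frac{N-L}{N+L}. \tag{4.1}$$

### 4.2. The main result

The fast graph is disconnected with positive probability, so the unrestricted expectation of its commute time is infinite. A convention is needed, and [14] leaves it implicit. One can condition on connectedness, as in [13], or restrict the expectation to that event, as in [1]. We treat both.

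**Definition 4.3.** Let $\mathcal C$ be the event that $\mathcal F$ is connected. We set

$$\kappa_{\mathcal S}=\bar\kappa(\mathcal S),\qquad \kappa_{\mathcal F}=\mathbb E[\bar\kappa(\mathcal F)\mid\mathcal C],\qquad \kappa_{\mathcal F}^\circ=\mathbb P(\mathcal C)\,\kappa_{\mathcal F}\le\kappa_{\mathcal F}.$$

**Theorem 4.4.** *For all $L\ge1$ and $N\ge2L+1$,*

$$\kappa_{\mathcal S}\ge V_0\,\frac{2(N+1)}{L(L+1)(2L+1)}, \tag{4.2}$$

$$\kappa_{\mathcal F}\le V_0\,\frac{4(2L+3)}{L(2L+1)}\le\Big(8+\frac{12}L\Big)N. \tag{4.3}$$

*Consequently,*

$$\frac{\kappa_{\mathcal F}}{\kappa_{\mathcal S}}\le\frac{2(L+1)(2L+3)}{N+1}. \tag{4.4}$$

*Proof.* Appendix B proves (4.2) and (4.3). Their quotient is (4.4). ∎

The next two statements are the main lemma of [14] and its corollary, with no hypothesis on covariances.

**Corollary 4.5.** *Let*

$$B=\frac{\ln N}{\ln\big(2L+1-L(L+1)/N\big)}+\frac12 .$$

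*For all $L\ge1$ and $N\ge2L+1$,*

$$\kappa_{\mathcal S}\ge V_0\,\frac{2(N+1)}{3L^2(L+1)}\qquad\text{and}\qquad\kappa^\circ_{\mathcal F}\le V_0B. \tag{4.5}$$

*If $L\ge2$, and in particular throughout the range $L>\ln N$ adopted in [14], the stronger inequality $\kappa_{\mathcal F}\le V_0B$ holds.*

*Proof.* The first bound follows from (4.2), since $2L+1\le3L$. Next, $B\ge3/2$ because $N\ge2L+1$. For $L\ge4$, (4.3) gives $\kappa_{\mathcal F}\le\frac{11}9V_0<V_0B$. The constants for $L\le3$ are checked in appendix C. ∎

**Corollary 4.6.** *Let $L=\lceil c\ln N\rceil$ with $c>1$, and let $N\to\infty$. The two bounds in (4.5) have orders $(N/\ln N)^2$ and $N(\ln N)^2/\ln\ln N$, and*

$$\kappa_{\mathcal F}/\kappa_{\mathcal S}=O\big((\ln N)^2/N\big)\longrightarrow0.$$

*Moreover, for every $\varepsilon>0$, with probability tending to one the fast graph is connected and $\bar\kappa(\mathcal F)\le\varepsilon\kappa_{\mathcal S}$.*

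*Proof.* The orders follow from $V_0\sim2LN$, and the estimate of the ratio from (4.4). By Markov's inequality, the last assertion fails with probability at most $\mathbb P(\mathcal C^c)+\kappa_{\mathcal F}/(\varepsilon\kappa_{\mathcal S})$. Appendix A shows that $\mathbb P(\mathcal C^c)\to0$. ∎

## 5. Discussion

### 5.1. The choice of weights

Multiplying all weights by a constant does not change the random walk. Our unit weights therefore cover the case in which loops and edges share a weight, which is how the volume is computed in [14, Appendix B].

The definition of the fast graph in [14] instead gives weight $1$ to loops and $w_{\mathcal F}$ to edges. Under that reading, the factor $N+2M$ in (2.1) becomes $N/w_{\mathcal F}+2M$. The upper bounds are then multiplied by at most $\max(1,1/w_{\mathcal F})$, and Corollary 4.6 is unchanged for fixed $w_{\mathcal F}$.

### 5.2. Related work

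The models, the statement, and the use of resistances are due to Taylor and Meyer [14]. They treat the slow graph with the Nash-Williams inequality and a family of disjoint cutsets. We use the known variant of that argument in which cutsets may overlap (see [11, Ch. 2]). It avoids rounding and boundary cases.

The linear order of commute times on Erdős–Rényi graphs is not new. Jonasson [9] obtained it by constructing flows when $np\gg\ln n$. The closest result is that of Sylvester [13], who works down to the connectivity threshold and finds that the conditional expected resistance is asymptotic to $2/(np)$. His flows are built on pruned breadth-first search trees. Boumal and Cheng [1] obtain finer asymptotics from the Laplacian spectrum when $np\gg\ln^6n$. In their ranges, these results give a better constant than ours. Koval, Peres and Trapman [10] bound a degree-weighted average on the giant component, using structure theorems for that component.

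The quickest earlier route that we know bounds resistances by a spectral gap, as in [16]. The gap must then be obtained from the matrix Chernoff inequality [15, §5.3], or from a theorem such as that of [8]. Our induction needs no such input. It also has no exceptional event to estimate, which is why it holds for every $n$ and $p$.

We have not found Lemma B.2 or its proof in the literature, but its ingredients have precedents. Splitting a connected graph at a root is classical in enumeration [5]. Recursions for resistance are standard on branching trees, which Grimmett and Kesten [6] use to study random networks. Our treatment of the volume is the one-coordinate case of Harris's inequality [7], with a correction for bridges. A remark in [14] already suggests that monotonicity should control the covariance.

### 5.3. Open questions

For $L=1$, (4.3) gives the conditional inequality $\kappa_{\mathcal F}\le V_0B$ when $N\ge876$. For smaller $N$ we prove only the restricted inequality in (4.5). These finitely many cases lie outside the range $L>\ln N$. We also do not know the best constant that can replace $8$ in Lemma B.2 uniformly in $n$ and $p$. Finally, the fused graph of [14] lacks the symmetry that we use, and our argument does not apply to it.

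## Appendix A. Connectedness of the fast graph

This is the usual union bound. A disconnected graph has a set of $k$ vertices, $1\le k\le N/2$, that no edge leaves. By (4.1), $q^{N/2}\le e^{-L}$. If $L\ge c\ln N$ with $c>1$, then

$$\mathbb P(\mathcal C^c)\le\sum_{1\le k\le N/2}N^kq^{kN/2}\le\sum_{k\ge1}N^{(1-c)k}\longrightarrow0 .$$

## Appendix B. Bounding the commute times

### B.1. Proof of the lower bound for the slow graph

Orient each edge toward its larger endpoint, and let its length $\ell_e$ be the difference of its endpoints. Let $E_k$ be the set of edges $\{s,t\}$ with $s\le k<t$. This set contains at most $\ell$ edges of length $\ell$, so

$$\sum_{e\in E_k}\ell_e\le\Lambda:=\sum_{\ell=1}^L\ell^2=\frac{L(L+1)(2L+1)}6 .$$

A unit flow $\theta$ from $i$ to $j>i$ carries a net amount $1$ across $E_k$ for each $i\le k<j$. By Cauchy–Schwarz,

$$1=\Big(\sum_{e\in E_k}\theta_e\Big)^2\le\Lambda\sum_{e\in E_k}\frac{\theta_e^2}{\ell_e}.$$

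An edge $e$ belongs to $\ell_e$ of the sets $E_k$. Summing over $i\le k<j$ gives $j-i\le\Lambda\sum_e\theta_e^2$, and hence $R_{ij}\ge(j-i)/\Lambda$. The average of $j-i$ over all pairs is $(N+1)/3$. Multiplying by $V_0$ yields (4.2). ∎

### B.2. Proof of the upper bound for the fast graph

For now, let $p\in(0,1)$ be arbitrary, and put

$$q=1-p,\qquad z=\frac{1+q}{1-q}=1+\frac{2q}p .$$

Let $G_n$ be the Erdős–Rényi graph $G(n,p)$ conditioned on being connected. Set $r_n=\mathbb E\bar R(G_n)$, with $r_1=0$.

**Symmetry.** The quadratic form $\mathbb E\,\mathcal E_{G_n}(b)$ is invariant under permutations of the coordinates. It can therefore be written as $\alpha\sum_ib_i^2+\beta(\sum_ib_i)^2$. The choice $b=\mathbf e_1-\mathbf e_2$ gives $2\alpha=r_n$. Thus, for every $b$ with zero sum,

$$\mathbb E\,\mathcal E_{G_n}(b)=\tfrac12\,r_n\|b\|^2 . \tag{B.1}$$

This also holds trivially for $n=1$.

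**The induction.** We need one inequality about the binomial distribution.

**Lemma B.1.** *Let $m\ge1$, let $D$ be a binomial $(m,p)$ variable conditioned on $D\ge1$, and let $h=\mathbb E[1/D]$. Then*

$$m(m+1+2z)\,h\le2z(m+1).$$

*Proof.* Write $\pi_k=\mathbb P(D=k)$. For $1\le k\le m$ we have $(m-k)\pi_k=\frac qp(k+1)\pi_{k+1}$. Hence

$$mh=1+\sum_{k=1}^m\frac{m-k}k\,\pi_k=1+\frac qp\sum_{k=1}^m\frac{k+1}k\,\pi_{k+1}\le1+\frac{2q}p(1-\pi_1)=\pi_1+z(1-\pi_1).$$

In particular $mh\le z$. Since $\pi_1\le h\le(1+\pi_1)/2$, we also get

$$(m+2z)h\le\pi_1+z(1-\pi_1)+z(1+\pi_1)\le2z+h .$$

Therefore $m(m+1+2z)h\le2zm+2mh\le2z(m+1)$. ∎

**Lemma B.2.** *For all $n\ge1$ and $0<p<1$,*

$$r_n\le\frac{4z}{n+1}\le\frac8{np}.$$

*Proof.* The second inequality holds because $z\le2/p$. We prove the first by induction on $n$, with $p$ fixed. The case $n=1$ is trivial.

For $n\ge2$, let a fixed vertex $u$ send one unit to every other vertex. The vector of outflows is $b=n\mathbf e_u-\mathbf 1$, and $\|b\|^2=n(n-1)$. By (B.1), the least energy of such a flow has expectation $\binom n2r_n$.

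Condition on the vertex sets of the components of $G_n-u$. Together with connectedness, this says exactly that no edge joins two different sets, that each set induces a connected graph, and that each set contains a neighbor of $u$. These requirements concern disjoint collections of vertex pairs. So, for a component $C$ with $m$ vertices:

- the graph induced on $C$ is distributed as $G_m$;
- the set $S$ of neighbors of $u$ in $C$ is independent of that graph, and $D=|S|$ has the law in Lemma B.1.

Send $m/D$ units along each edge from $u$ to $S$, which costs $m^2/D$. Then distribute them inside $C$ by the cheapest flow with outflows $b_C=\frac mD\mathbf 1_S-\mathbf 1_C$. This vector has zero sum, and $\|b_C\|^2=m^2/D-m$. By (B.1), applied for each value of $S$, the expected cost of serving $C$ is

$$
\begin{aligned}
m^2h+\frac{r_m}2\,(m^2h-m)
&\le m^2h+\frac{2z}{m+1}(m^2h-m)\\
&=\frac m{m+1}\Big[m(m+1+2z)h-2z\Big]\\
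&\le2zm\,\frac m{m+1}\;\le\;2zm\,\frac n{n+1}.
\end{aligned}
$$

The first inequality is the induction hypothesis, and the second is Lemma B.1. Different components use disjoint sets of edges, and their sizes add up to $n-1$. Summing over the components and removing the conditioning gives

$$\binom n2r_n\le2z(n-1)\frac n{n+1},$$

which is the claim. ∎

**From resistance to commute time.** Fix a pair $e$ of vertices of $G_n$, and condition on the states of all other pairs. If the other edges already connect the graph, then $e$ is present with probability $p$, and its presence does not increase $\bar R$. Otherwise $e$ must be present, and it is a bridge. Combining the two cases,

$$\mathbb E\big[\bar R\,\mathbf 1_{e\text{ present}}\big]\le p\,\mathbb E\bar R+q\,\mathbb E\big[\bar R\,\mathbf 1_{e\text{ is a bridge}}\big].$$

There are at most $n-1$ bridges, because they all lie in any spanning tree. Summing over $e$ gives

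$$\mathbb E[M\bar R]\le\Big(p\tbinom n2+q(n-1)\Big)r_n.$$

Now take $n=N$, and $p$ as in Definition 4.2. By (2.1) and Lemma B.2,

$$\kappa_{\mathcal F}=\mathbb E\big[(N+2M)\bar R\big]\le\gamma V_0\,r_N\le\gamma V_0\,\frac{4z}{N+1},\qquad\gamma:=1+\frac{2q(N-1)}{V_0}. \tag{B.2}$$

From (4.1) we have $z\le N/L$ and $q(N-1)\le N-L$. Also $V_0\ge(2L+1)(N-L)$, so $\gamma\le(2L+3)/(2L+1)$. These estimates and $V_0\le(2L+1)N$ give (4.3). ∎

## Appendix C. Comparing the constants when $L\le3$

This appendix completes Corollary 4.5. Theorem 4.4 and Corollary 4.6 do not depend on it.

Write $B=B(N)$, and note that $B(N)\ge\log_{2L+1}N+\frac12$. The function $B$ is increasing. Indeed, with $y=V_0/N\ge L+1$, its derivative has the sign of $y\ln y-L(L+1)(\ln N)/N$. This is positive, because $(\ln N)/N\le1/e$ and $\ln(L+1)>L/e$ for $L\le3$.

Let $g(N)=4\gamma z/(N+1)$, so that $\kappa_{\mathcal F}\le V_0\,g(N)$ by (B.2).

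**The case $L=3$.** For $N\ge8$, (4.3) gives $\kappa_{\mathcal F}/V_0\le12/7<1.719<B(8)$. For $N=7$ we have $z=9/5$ and $\gamma<1.1$, so $g(7)<1$.

**The case $L=2$.** For $N\ge41$, (4.3) gives $\kappa_{\mathcal F}/V_0\le14/5<\log_541+\frac12$. For $5\le N\le40$ we use

$$g(N)=\Big(1+\frac{2(N-2)(N-3)}{N(5N-6)}\Big)\,\frac{4(N^2-3N+3)}{(2N-3)(N+1)} .$$

Both factors increase for $N\ge5$. On each range below, it is therefore enough to compare $g$ at the right end with $B$ at the left end.

| $N$ | 5–7 | 8–9 | 10–11 | 12–13 | 14–15 | 16–18 | 19–22 | 23–30 | 31–40 |
|---|---|---|---|---|---|---|---|---|---|
| $g\le$ | 1.69 | 1.89 | 2.03 | 2.13 | 2.21 | 2.30 | 2.38 | 2.49 | 2.57 |
| $B\ge$ | 1.70 | 1.93 | 2.05 | 2.15 | 2.23 | 2.31 | 2.40 | 2.51 | 2.68 |

**The case $L=1$.** We use two classical estimates (compare [3] and [12]), and include their proofs.

First, $r_N\le(N+1)/3$. Order the vertices of a connected graph so that every initial segment is connected. The distances from the $k$th vertex to the earlier ones add up to at most $\binom k2$. The average distance is thus at most $(N+1)/3$, and resistance is at most distance.

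Second, $\mathbb P(\mathcal C)\le(1-q^{N-1})^{N-1}$. Give each vertex $v\ne1$ its own $N-1$ independent coins with success probability $p$, and explore the graph breadth-first from vertex $1$. While $v$ is undiscovered, its $j$th coin decides whether it is adjacent to the $j$th vertex processed. The graph can be connected only if every $v\ne1$ has a successful coin.

Here $q=(1-x)/(1+x)$ with $x=1/(N-1)\le1/2$. Convexity gives $\ln\frac{1+x}{1-x}\le x\ln9$, so $q^{N-1}\ge1/9$. Since $\gamma\le5/3$, (B.2) yields

$$\kappa^\circ_{\mathcal F}/V_0\le f(N):=\tfrac59(N+1)\big(\tfrac89\big)^{N-1}.$$

For $N=3,4,5$, the values of $f$ are below $1.76$, $1.96$, $2.09$, and those of $B$ are above $1.79$, $2.01$, $2.18$. The ratio $f(N+1)/f(N)$ is at least $1$ exactly when $N\le7$. Hence, for $N\ge6$, we have $f(N)\le f(7)<2.2<B(6)\le B(N)$. ∎

## References

[1] N. Boumal and X. Cheng, *Concentration of the Kirchhoff index for Erdős–Rényi graphs*, Systems Control Lett. 74 (2014); arXiv:1307.6398.

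[2] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, *The electrical resistance of a graph captures its commute and cover times*, Comput. Complexity 6 (1996), 312–340.

[3] R. C. Entringer, D. E. Jackson, and D. A. Snyder, *Distance in graphs*, Czechoslovak Math. J. 26 (1976), 283–296.

[4] A. Fronczak, P. Fronczak, and J. A. Hołyst, *Average path length in random networks*, Phys. Rev. E 70 (2004), 056110.

[5] I. Gessel and D.-L. Wang, *Depth-first search as a combinatorial correspondence*, J. Combin. Theory Ser. A 26 (1979), 308–313.

[6] G. Grimmett and H. Kesten, *Random electrical networks on complete graphs II: Proofs*, arXiv:math/0107068.

[7] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. 56 (1960), 13–20.

[8] C. Hoffman, M. Kahle, and E. Paquette, *Spectral gaps of random graphs and applications*, arXiv:1201.0425.

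[9] J. Jonasson, *On the cover time for random walks on random graphs*, Combin. Probab. Comput. 7 (1998), 265–279.

[10] V. Koval, Y. Peres, and P. Trapman, *Meeting and coalescence times for random walks in the largest component of the Erdős–Rényi random graph*, arXiv:2607.13183.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[12] V. E. Stepanov, *On the probability of connectedness of a random graph $\mathcal G_m(t)$*, Theory Probab. Appl. 15 (1970), 55–67.

[13] J. Sylvester, *Random walk hitting times and effective resistance in sparsely connected Erdős–Rényi random graphs*, J. Graph Theory 96 (2021); arXiv:1612.00731.

[14] K. M. Taylor and F. G. Meyer, *A random walk on image patches*, SIAM J. Imaging Sci. 5 (2012), 688–725. We refer to the version arXiv:1107.0414.

[15] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015), 1–230.

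[16] U. von Luxburg, A. Radl, and M. Hein, *Hitting and commute times in large random neighborhood graphs*, J. Mach. Learn. Res. 15 (2014), 1751–1798.
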